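\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,natbib}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\crefname{assump}{Assumption}{Assumptions}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BSM}{\texttt{BSM}}
\newcommand{\RR}{\texttt{RandRound}}
\newcommand{\SR}{\texttt{SlotRound}}
\newcommand{\BR}{\texttt{BirthdayRound}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}

\title{DR-Submodular Surrogates for Matroid Bandits:\\
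From Feasible to Responsive Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much value is lost when bandit submodular
maximization over a matroid of rank $r$ is reduced to continuous DR-submodular
maximization. \citet{zhang2019} make this reduction through the multilinear
extension. They show that no function-independent feasible rounding is
unbiased for it, and therefore allow infeasible plays. We let any monotone
DR-submodular surrogate take its place, provided that its value at a point is
a fixed linear combination of the rewards of subsets of that point's support.
We obtain three results. First, a surrogate that uses only feasible sets can
retain a $\Theta(1/\sqrt r)$ fraction of the optimum in the worst case, and no
more even for spanning trees. Second, if weight $\rho$ may be placed on
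infeasible sets, the best fraction is $\Theta(\rho+1/\sqrt r)$, and it tends to
exactly $\rho$ as $r$ grows. Finally, giving each element several coordinates,
which removes the loss for partition matroids, does not improve the worst-case
order $1/\sqrt r$ when their number is any function of the rank.
\end{abstract}

\section{Introduction}
Submodular functions describe rewards with diminishing returns, such as the
utility of a bundle of recommended items, and matroids describe which bundles
may be offered. In the \emph{bandit submodular maximization} problem (\BSM), a
matroid $\cI$ of rank $r$ on a ground set $\Omega$ of size $d$ is given. In
each of $T$ rounds, the player chooses a set in $\cI$ and learns only its value
under that round's monotone submodular function. She competes with a $(1-1/e)$
fraction of the total reward of the best fixed set.

It is tempting to hand this problem to an algorithm for continuous
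DR-submodular maximization. \citet{zhang2019} do so by replacing each set
function $f$ with its multilinear extension $F$. The standard estimator of
$F(x)$ rounds the coordinates of $x$ independently, and the resulting set is
often infeasible. Their Lemma~2 shows that this cannot be repaired: on some
matroid, no feasible rounding scheme that is chosen without knowledge of $f$
has expected value $F(x)$. They therefore introduce the \emph{responsive}
model, in which an infeasible set earns nothing but still reveals its value.

The matroid in their proof consists of two parallel elements. On that matroid,
however, the function $x_1f(\{1\})+x_2f(\{2\})$ is a perfect substitute for
$F$. It is monotone and DR-submodular, it has the correct maximum, and one
feasible play estimates it without bias. So the lemma rules out one particular
continuous function, and leaves the following question.
\begin{center}
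\emph{If any DR-submodular function may replace the multilinear extension,\\
how much does the reduction still depend on infeasible sets?}
\end{center}

We call such a replacement a \emph{surrogate}. It has the form
$G_f(x)=\sum_S\mu_x(S)f(S)$, with real weights that do not depend on $f$, and
so it is the mean of a linear estimator with one or several plays. Its
\emph{fidelity} is the fraction of the optimum that it retains, and its
\emph{responsiveness} is the largest total weight that it puts on infeasible
sets. Precise definitions appear in \cref{sec:local}. We study three settings:
\begin{itemize}
\item \texttt{FS}: Feasible Surrogates on the matroid polytope, which have
responsiveness $0$;
\item \texttt{RS}: Responsive Surrogates on the matroid polytope, which have
responsiveness at most $\rho$; and
\item \texttt{LS}: Lifted Surrogates, which are feasible and may use $L$
coordinates for each element.
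\end{itemize}

The closest earlier result is due to \citet{wan2023}, who build a lifted
surrogate of fidelity $1$ for partition matroids. For a general matroid, the
obvious feasible surrogate plays a single element $e$ with probability $x_e/r$
and guarantees fidelity $1/r$. To our knowledge, neither a better construction
nor an obstruction to fidelity $1$ was known.

We first prove that every surrogate is a rounding scheme of a very restricted
kind: its weights are probabilities, and its behavior on any group of elements
depends only on the coordinates of that group. From this we deduce that the
optimal worst-case fidelity is $\Theta(1/\sqrt r)$ for \texttt{FS},
$\Theta(\rho+1/\sqrt r)$ for \texttt{RS}, and again $\Theta(1/\sqrt r)$ for
\texttt{LS}, for every $L$. The positive side is a new rounding scheme, \BR. In
the responsive setting we also identify the limit as $r\to\infty$, which is
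$\rho$. Thus, for large rank, one can do no better in the worst case than to
use the estimator of \citet{zhang2019} with probability $\rho$ and the empty
set otherwise.

These results concern the reduction, and are not hardness results for \BSM.
General matroids have recently been treated with feasible plays by
\citet{wan2026} and by \citet{quinn2026}, who obtains a $(1-1/e)$-regret bound
of $O((dr^2)^{1/3}T^{2/3})$. Our theorems show that no constant ratio can be
reached for all matroids by maximizing a feasible surrogate of the above kinds.
\Cref{tab:compare} collects the bounds, and \cref{app:related} discusses other
work and the origins of our tools.

\begin{table}[htb]
\caption{Earlier surrogates and the bounds of this paper. Here $J$ is any
positive integer, and $q$ is any prime with $q\ge256rL^2$.}\label{tab:compare}
\centering\small
\begin{tabular}{lllcl}
\toprule
Setting & Surrogate & Matroids & Resp. & Fidelity\\
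\midrule
\texttt{FS} & \BR{} \textbf{(this work)} & all & $0$ & $\ge 1/(7\sqrt r)$\\
 & any \textbf{(this work)} & complete graph & $0$ & $\le 4/\sqrt r$\\
\midrule
\texttt{RS} & \RR{} \citep{zhang2019} & all & $\le1$ & $1$\\
 & mixture \textbf{(this work)} & all & $\le\rho$ & $\ge\rho+(1-\rho)/(7\sqrt r)$\\
 & any \textbf{(this work)} & $\bF_2^r$ & $\le\rho$ & $\le(1+2/J)\rho+9\sqrt{J/r}$\\
\midrule
\texttt{LS} & \SR{} \citep{wan2023} & partition & $0$ & $1$\\
 & any \textbf{(this work)} & $\bF_q^r$ & $0$ & $\le 420/\sqrt r$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}
\paragraph{Matroids and Set Functions}
Throughout, $\cI$ is the family of independent (feasible) sets of a matroid of
rank $r\ge1$ on $\Omega$. Its polytope is the convex hull of
$\{\one_I:I\in\cI\}$. Every point of it satisfies
$x(A)\triangleq\sum_{e\in A}x_e\le\rank(A)$. We write $\bF_q^r$ for the matroid
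of all vectors in that space under linear independence.

Let $\cF$ be the class of monotone submodular functions $f:2^\Omega\to\R$ with
$f(\varnothing)=0$, and let $\OPT(f)=\max_{I\in\cI}f(I)$. For disjoint $A$ and
$S$, put $\Delta_Af(S)=\sum_{U\subseteq A}(-1)^{|A\setminus U|}f(S\cup U)$. A
function with $f(\varnothing)=0$ lies in $\cF$ if and only if $\Delta_Af\ge0$
for $|A|=1$ and $\Delta_Af\le0$ for $|A|=2$. If $f\in\cF$ and a random set
$S\subseteq B$ contains each element of $B$ with probability at least $c$, then
\begin{equation}\label{eq:fractional}
\E[f(S)]\ge c\,f(B).
\end{equation}
This standard fact follows by ordering $B=\{b_1,b_2,\dots\}$ and taking
expectations in
$f(S)\ge\sum_{b_i\in S}\Delta_{\{b_i\}}f(\{b_1,\dots,b_{i-1}\})$.

\paragraph{DR-Submodularity}
Let $\cK\subseteq\R^n_{\ge0}$ be convex and down-closed, meaning that
$0\le x\le y\in\cK$ implies $x\in\cK$. A function $G:\cK\to\R$ is
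\emph{monotone DR-submodular} if
\begin{equation}\label{eq:dr}
0\le G(y+h)-G(y)\le G(x+h)-G(x)
\quad\text{whenever }0\le x\le y,\ h\ge0,\ y+h\in\cK.
\end{equation}
We do not assume differentiability. A polynomial satisfies \eqref{eq:dr} if its
first derivatives are non-negative and its second derivatives are non-positive
on $\cK$. If $G(0)=0$, then \eqref{eq:dr} gives $G(x/k)\ge G(x)/k$ for every
positive integer $k$.

\paragraph{Multilinear Extension}
Write $x^U=\prod_{e\in U}x_e$ and $\hat f(U)=\Delta_Uf(\varnothing)$, so that
$f(S)=\sum_{U\subseteq S}\hat f(U)$. The multilinear extension
$F(x)=\sum_U\hat f(U)x^U$ is the expected value of $f$ under \RR, which
includes each $e$ independently with probability $x_e$. For $f\in\cF$ it is
monotone DR-submodular, and $F(x)\le\OPT(f)$ on the matroid polytope
\citep{calinescu2011}.

\paragraph{Slot Rounding}
Suppose that there are several slots, and that slot $i$ independently picks the
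element $e$ with probability $x_{e,i}$, where $\sum_ex_{e,i}\le1$, and
otherwise picks nothing. We call this scheme \SR; it is the device used by
\citet{wan2023}. The expected value of $f$ on the set of picks is affine in the
variables of each slot. Its first derivatives are expected marginal gains, and
these can only decrease when another slot makes a pick. Hence it is monotone
DR-submodular.

\section{Surrogates Are Local Rounding Schemes}\label{sec:local}
In this section, we define surrogates and determine their structure. Fix an
integer $L\ge1$, called the \emph{width}, and a compact, convex, down-closed
set $\cK\subseteq\R_{\ge0}^{\Omega\times[L]}$. A point $x\in\cK$ consists of
blocks $x_e\in\R^L_{\ge0}$, and $\supp(x)=\{e:x_e\ne0\}$. Let $x_A$ be the
point obtained by setting all blocks outside $A$ to zero. Given real weights
$\mu_x(S)$, define
\[
G_f(x)=\sum_{\varnothing\ne S\subseteq\Omega}\mu_x(S)f(S),\qquad x\in\cK.
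\]
The map $f\mapsto G_f$ is a \emph{surrogate} if it satisfies the following
assumptions.

\begin{assump}\label{as:support}
$\mu_x(S)=0$ unless $S\subseteq\supp(x)$.
\end{assump}
\begin{assump}\label{as:shape}
For every $f\in\cF$, the function $G_f$ is monotone DR-submodular on $\cK$.
\end{assump}
\begin{assump}\label{as:sound}
For every $f\in\cF$ and $x\in\cK$, we have $G_f(x)\le\OPT(f)$.
\end{assump}

\Cref{as:support} says that the block $x_e$ stands for the element $e$. It
holds for \RR, \SR, pipage rounding and contention resolution schemes.
\Cref{as:shape} is weaker than what continuous algorithms usually require,
since it asks neither for smoothness nor for an extension to a box.
\Cref{as:sound} is necessary if the value $G_f(x)$ is to be collected by
playing feasible sets.

The \emph{fidelity} of a surrogate is the largest $c$ such that
$\sup_{x\in\cK}G_f(x)\ge c\OPT(f)$ for all $f\in\cF$. Its \emph{responsiveness}
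is $\sup_{x\in\cK}\sum_{S\notin\cI}|\mu_x(S)|$, and it is \emph{feasible} if
this number is $0$. A surrogate is \emph{standard} if $L=1$ and $\cK$ is the
matroid polytope. The multilinear extension is a standard surrogate of
fidelity~$1$.

Since importance weights may be large or negative, surrogates appear to be more
general than rounding schemes. Our first theorem shows that they are not. Set
$\mu_x(\varnothing)=1-\sum_{S\ne\varnothing}\mu_x(S)$.

\begin{theorem}[Proof in \cref{app:local}]\label{thm:local}
Under \cref{as:support,as:shape,as:sound}, the following hold for every
$x\in\cK$.
\begin{enumerate}
\item[(a)] $\mu_x$ is a probability distribution. We write $\Prb_x$ for
probabilities under $S\sim\mu_x$.
\item[(b)] (Locality.) For every $A\subseteq\Omega$, the law of $S\cap A$ is
the same under $\mu_x$ and $\mu_{x_A}$.
\item[(c)] Let $\cD$ be a family of subsets of $\Omega\setminus\{e\}$ that is
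closed under taking subsets, and let $x'$ be obtained from $x$ by halving the
block $x_e$. Then
\[
\Prb_x(e\in S,\ S\setminus\{e\}\in\cD)\le
2\,\Prb_{x'}(e\in S,\ S\setminus\{e\}\in\cD).
\]
\end{enumerate}
\end{theorem}

By locality, $\Prb_x(e\in S)$ is a function $p_e(x_e)$ of one block. It equals
$G_f$ for $f(S)=|S\cap\{e\}|$, so it is monotone DR-submodular. In particular,
a standard surrogate of fidelity $c$ satisfies
\begin{equation}\label{eq:marginal}
p_e(1)\ge c\quad\text{and}\quad p_e(1/2)\ge c/2
\qquad\text{whenever }\{e\}\in\cI.
\end{equation}

\section{Feasible Surrogates}
In this section, we show that the optimal worst-case fidelity of standard
feasible surrogates is $\Theta(1/\sqrt r)$. We start with the obstruction,
because it suggests the construction.

\subsection{Two Impossibility Results}
Locality forces a scheme to choose the correlation of two elements without
seeing the other coordinates. Consider two adjacent edges of a complete graph,
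each with coordinate $1/2$. They may form one of many two-edge paths between
the same endpoints. A forest contains at most one of these paths, so the two
edges must rarely appear together. They may also belong to a large star, and a
scheme that rarely takes two edges of a star together cannot take many of its
edges.

\begin{theorem}[Proof in \cref{app:feasible}]\label{thm:feasible}
\leavevmode
\begin{enumerate}
\item[(a)] A matroid has a standard feasible surrogate of fidelity $1$ if and
only if each of its circuits has at most two elements.
\item[(b)] On the graphic matroid of the complete graph with $r+1$ vertices,
every standard feasible surrogate has fidelity at most $4/\sqrt r$.
\end{enumerate}
\end{theorem}

By part (a), the two-element example of \citet{zhang2019} belongs to the only
class of matroids for which changing the extension removes the difficulty
entirely.

\subsection{Birthday Rounding}
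Suppose that we draw $t$ elements independently, each time taking $e$ with
probability at most $x_e/r$. A draw is spanned by the $i$ earlier ones with
probability at most $i/r$. As in the birthday problem, the draws are therefore
likely to be independent in the matroid as long as $t$ is a small multiple of
$\sqrt r$. This scheme is local and has the desired marginals, but it is
occasionally infeasible. Discarding the bad outcomes would destroy locality,
because the chance of discarding depends on all coordinates.

Instead, we delete the dependent monomials from the polynomial itself. Let $t$
be the largest integer with $5t(t-1)\le2r$, and define
\begin{equation}\label{eq:birthday}
G_f(x)=\sum_{U\in\cI}w_{|U|}\,\hat f(U)\,x^U,
\qquad w_k=\frac{t(t-1)\cdots(t-k+1)}{(3r)^k},\quad w_0=1.
\end{equation}
This uses only values of $f$ on $\cI$. The difficulty is that its weights
$\mu_x(S)$ are alternating sums with heavy cancellation, and by
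\cref{thm:local} every one of them must be non-negative. We control them by
writing each sum as an average over small random matroids, most of which have
no dependent set.

To be precise, fix $x$ in the matroid polytope and put $a=1-x(\Omega)/(3r)$. A
\emph{test draw} equals $e$ with probability $2x_e/(3ra)$, and is blank with
the remaining probability $(1-x(\Omega)/r)/a$. Given $S\in\cI$ with $|S|\le t$,
make $t-|S|$ independent test draws. Let $\cN$ be the matroid on the positions
of the non-blank draws in which a set of positions is independent if its draws
are distinct, lie outside $S$, and form a member of $\cI$ together with $S$.
With $|\cN|$ denoting the number of these positions, set
\begin{equation}\label{eq:kappa}
\kappa_x(S)=\E\bigl[(3/2)^{|\cN|}Z(\cN)\bigr],\qquad
Z(\cN)=\sum_{U\text{ independent in }\cN}(-1/3)^{|U|}.
\end{equation}
We will see that $0<\kappa_x(S)<3/2$. This is the correction that restores
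locality after the bad outcomes are discarded, as shown in \cref{alg:birthday}.

\begin{algorithm}[htb]
\caption{\BR}\label{alg:birthday}
\begin{algorithmic}[1]
\Require matroid $\cI$ of rank $r$, point $x$ in its polytope
\Ensure a set $S\in\cI$
\Loop
\State Make $t$ independent draws, each equal to $e$ with probability
$x_e/(3r)$ and blank otherwise
\If{the non-blank draws are distinct and form a set $S\in\cI$}
\State With probability $\frac23\kappa_x(S)$, \Return $S$
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Proof in \cref{app:birthday}]\label{thm:birthday}
For every matroid of rank $r$, \eqref{eq:birthday} defines a standard feasible
surrogate of fidelity at least $t/(3r)>1/(7\sqrt r)$. Its weights $\mu_x$ are
the output distribution of \cref{alg:birthday}. Moreover, for
$0<\epsilon\le1/2$, an independent set whose law is within total variation
distance $\epsilon$ of $\mu_x$ can be sampled with an independence oracle in
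expected time polynomial in $d$ and $1/\epsilon$.
\end{theorem}

The purpose of \BR{} is to show that our upper bounds on fidelity are tight. We
do not propose it as a competitor to the bandit algorithms cited above.

\section{Responsive Surrogates}
In this section, we allow weight $\rho$ on infeasible sets. The simplest way to
use this allowance is to run \RR{} with probability $\rho$. One might hope to
do much better, for instance by arranging for all circuits to appear on the
same rare event. The argument for \cref{thm:feasible}(b) does not exclude this,
since it only counts the expected number of conflicting pairs.

We need two further ideas. First, we divide the number of conflicting pairs by
the number of selected elements, so that a rare event cannot contribute more
than its probability. Second, we use $J$ separate copies of the obstruction.
Locality lets us repeat the argument on each copy, on the event that the
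earlier copies produced no conflict. It follows that almost nothing is selected
on the event that no copy produces a conflict.

\begin{theorem}[Proof in \cref{app:responsive}]\label{thm:responsive}
Let $0\le\rho\le1$.
\begin{enumerate}
\item[(a)] Every matroid of rank $r$ has a standard surrogate with
responsiveness at most $\rho$ and fidelity at least $\rho+(1-\rho)/(7\sqrt r)$.
\item[(b)] On $\bF_2^r$, every standard surrogate with responsiveness at most
$\rho$ has fidelity at most
\[
\Bigl(1+\frac2J\Bigr)\rho+9\sqrt{\frac Jr}
\qquad\text{for every integer }J\ge1.
\]
\end{enumerate}
\end{theorem}

Taking $J=1$ shows that the optimal worst-case fidelity is
$\Theta(\rho+1/\sqrt r)$, uniformly in $\rho$ and $r$. Taking
$J=\lceil r^{1/3}\rceil$ shows that it is $\rho+O(r^{-1/3})$. In particular,
every standard surrogate of fidelity $1$ on $\bF_2^r$ has points at which it
selects an infeasible set with probability $1-O(r^{-1/3})$.

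\section{Lifted Surrogates}
In this section, we return to feasible surrogates and allow any width and any
domain $\cK$. This freedom can help a great deal. For a partition matroid, \SR{}
with one slot per unit of capacity has fidelity $1$ and width at most $r$
\citep{wan2023}. For a graphic matroid, width $2$ already overcomes
\cref{thm:feasible}(b), by the idea of \citet{korula2009}. Let every vertex be
a slot that picks one incident edge, and keep the pick only if its other
endpoint comes later in a uniformly random vertex order. The kept edges form a
forest. If each non-root vertex of a rooted forest picks the edge to its
parent, then every edge of that forest is kept with probability $1/2$. So the
fidelity is at least $1/2$ by \eqref{eq:fractional}.

In both examples, the extra coordinates tell an element which other elements it
competes with. We show that this information cannot be provided in a vector
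space. There, an independent set is a transversal of many different families
of cosets, and its representation in $\cK$ cannot anticipate which family will
be used. When we average the representations of all transversals of one family,
the block of a typical element barely depends on the family. Elements of the
same coset then look like arbitrary pairs, and the pair-counting argument
applies again.

\begin{theorem}[Proof in \cref{app:lifted}]\label{thm:lifted}
Let $q$ be a prime and $k=1+\lceil\log_q(256rL^2)\rceil$. On $\bF_q^r$, every
feasible surrogate of width $L$ has fidelity at most $210k/\sqrt r$.
\end{theorem}

For $q\ge256rL^2$ the bound is $420/\sqrt r$. Together with
\cref{thm:birthday}, this shows that the optimal worst-case fidelity is
$\Theta(1/\sqrt r)$ for every width, with constants that do not depend on the
width. For $q=2$ the bound is $O(\log(2rL)/\sqrt r)$. Finally, fixing
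$r=\lceil(420/\epsilon)^2\rceil+1$ and letting $q$ grow shows that fidelity
$\epsilon$ requires width $d^{\Omega(\epsilon^2)}$ on matroids with $d=q^r$
elements.

\section{Conclusion}
We asked whether the reduction from \BSM{} to continuous DR-submodular
maximization needs infeasible sets because of the multilinear extension, or
because of DR-submodularity itself. The cause is DR-submodularity, which forces
every surrogate to be a \emph{local} rounding scheme. Such a scheme retains a
$\Theta(\rho+1/\sqrt r)$ fraction of the optimum in the worst case, and a
mixture of \RR{} and \BR{} attains this order.

Our results do not cover lifts whose width is an arbitrary polynomial in $d$,
or lifts in which one coordinate stands for several elements. Some restriction
is necessary, since one coordinate for each independent set gives a linear
function with the correct maximum. We do not know whether a lift of polynomial
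dimension can have constant fidelity on every matroid.

\begin{thebibliography}{99}

\bibitem[Abdolazimi et~al.(2023)]{abdolazimi2023}
D.~Abdolazimi, A.~R. Karlin, N.~Klein, and S.~Oveis Gharan.
Matroid partition property and the secretary problem. In \emph{ITCS}, 2023.

\bibitem[Aggarwal(2026)]{aggarwal2026}
V.~Aggarwal. Adversarial resilience of Poisson-process submodular maximization
over matroids, and full-bandit learning. arXiv:2608.12134, 2026.

\bibitem[Bj\"orner(1992)]{bjorner1992}
A.~Bj\"orner. The homology and shellability of matroids and geometric lattices.
In \emph{Matroid Applications}. Cambridge University Press, 1992.

\bibitem[Calinescu et~al.(2011)]{calinescu2011}
G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak.
Maximizing a monotone submodular function subject to a matroid constraint.
\emph{SIAM Journal on Computing}, 40(6), 2011.

\bibitem[Chekuri et~al.(2014)]{chekuri2014}
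C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen.
Submodular function maximization via the multilinear relaxation and contention
resolution schemes. \emph{SIAM Journal on Computing}, 43(6), 2014.

\bibitem[Dughmi et~al.(2011)]{dughmi2011}
S.~Dughmi, T.~Roughgarden, and Q.~Yan.
From convex optimization to randomized mechanisms: Toward optimal combinatorial
auctions. In \emph{STOC}, 2011.

\bibitem[Dughmi et~al.(2024)]{dughmi2024}
S.~Dughmi, Y.~H. Kalayci, and N.~Patel.
Limitations of stochastic selection problems with pairwise independent priors.
In \emph{STOC}, 2024.

\bibitem[Korula and P\'al(2009)]{korula2009}
N.~Korula and M.~P\'al.
Algorithms for secretary problems on graphs and hypergraphs.
In \emph{ICALP}, 2009.

\bibitem[Pedramfar and Aggarwal(2027)]{pedramfar2027}
M.~Pedramfar and V.~Aggarwal. The origin matters: Optimal approximation for
monotone submodular maximization with feasible queries. arXiv:2612.41940, 2027.

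\bibitem[Popescu and Rohrlich(1994)]{popescu1994}
S.~Popescu and D.~Rohrlich. Quantum nonlocality as an axiom.
\emph{Foundations of Physics}, 24, 1994.

\bibitem[Quinn(2026)]{quinn2026}
C.~J. Quinn. Approximation regret for combinatorial bandits via feasible
linearizations. arXiv:2612.26992, 2026.

\bibitem[Scott and Sokal(2005)]{scott2005}
A.~D. Scott and A.~D. Sokal. The repulsive lattice gas, the independent-set
polynomial, and the Lov\'asz local lemma.
\emph{Journal of Statistical Physics}, 118, 2005.

\bibitem[Shearer(1985)]{shearer1985}
J.~B. Shearer. On a problem of Spencer. \emph{Combinatorica}, 5, 1985.

\bibitem[Specker(1960)]{specker1960}
E.~Specker. Die Logik nicht gleichzeitig entscheidbarer Aussagen.
\emph{Dialectica}, 14, 1960.

\bibitem[Streeter and Golovin(2008)]{streeter2008}
M.~Streeter and D.~Golovin.
An online algorithm for maximizing submodular functions. In \emph{NIPS}, 2008.

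\bibitem[Streeter et~al.(2009)]{streeter2009}
M.~Streeter, D.~Golovin, and A.~Krause.
Online learning of assignments. In \emph{NIPS}, 2009.

\bibitem[Wan and Zhang(2026)]{wan2026}
Z.~Wan and Z.~Zhang. Bandit submodular maximization under matroid constraints:
Learning compressed exchange policy. arXiv:2608.24627, 2026.

\bibitem[Wan et~al.(2023)]{wan2023}
Z.~Wan, J.~Zhang, W.~Chen, X.~Sun, and Z.~Zhang.
Bandit multi-linear DR-submodular maximization and its applications on
adversarial submodular bandits. In \emph{ICML}, 2023. arXiv:2305.12402.

\bibitem[Zhang et~al.(2019)]{zhang2019}
M.~Zhang, L.~Chen, H.~Hassani, and A.~Karbasi.
Online continuous submodular maximization: From full-information to bandit
feedback. In \emph{NeurIPS}, 2019. arXiv:1910.12424.

\end{thebibliography}

\appendix

\section{Further Related Work}\label{app:related}
Early algorithms for \BSM{} cover cardinality constraints \citep{streeter2008}
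and assignments \citep{streeter2009}. For stochastic rewards on general
matroids, see \citet{aggarwal2026}. \citet{pedramfar2027} determine optimal
approximation ratios with feasible queries. Their lower bounds count queries,
whereas ours hold however many sets an estimator uses. Contention resolution
schemes \citep{chekuri2014} are feasible and lose only a constant factor on
matroids, but they are not designed to make the rounded value DR-submodular.
The idea of asking a rounding scheme to induce a well-shaped objective appears
in the convex rounding of \citet{dughmi2011}, where the required shape is
concavity.

Several of our tools have precedents. Locality is the no-signaling condition
from the foundations of quantum mechanics \citep{popescu1994}, and the three
pairwise exclusive events in the proof of \cref{thm:feasible}(a) are those of
\citet{specker1960}. Prescribing inclusion probabilities that vanish on
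dependent sets, and then checking the sign of an alternating independence
polynomial, is the method of \citet{shearer1985} for graphs; see also
\citet{scott2005}. We adapt it to matroids through the weights $w_k$ and the
representation \eqref{eq:kappa}. \Cref{lem:nullity} is a form of the standard
bound on the $h$-vector of a matroid \citep{bjorner1992}, and
\cref{lem:average} is a variant of the correlation gap argument
\citep{calinescu2011,chekuri2014}. We prove both directly. Full vector spaces
were used to rule out reductions to partition matroids in secretary problems by
\citet{abdolazimi2023} and \citet{dughmi2024}. The latter also use random
vectors that are pairwise independent but have many linear dependencies, as we
do in \cref{app:lifted}.

\section{Proof of \texorpdfstring{\cref{thm:local}}{Theorem 1}}\label{app:local}
\begin{proof}
The formula for $G_g$ makes sense for every $g:2^\Omega\to\R$ with
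$g(\varnothing)=0$, and it is linear in $g$. For $A\subseteq\Omega$, let
$s_A(S)=\sqrt{|S\cap A|}$. The first differences of $s_A$ at elements of $A$
are strictly positive, its second differences at pairs inside $A$ are strictly
negative, and its other first and second differences vanish. Below, $C$ denotes
a sufficiently large constant.

\emph{Step 1: locality.} Let $f\in\cF$ depend only on $S\cap A$. By
\cref{as:support}, $G_f(x_{\Omega\setminus A})=G_f(0)=0$. So \eqref{eq:dr}
gives
\[
0\le G_f(x)-G_f(x_A)\le G_f(x_{\Omega\setminus A})-G_f(0)=0.
\]
If $g$ is any function of $S\cap A$ with $g(\varnothing)=0$, then $g+Cs_A$ and
$Cs_A$ both lie in $\cF$. By linearity,
\begin{equation}\label{eq:local}
G_g(x)=G_g(x_A).
\end{equation}
Once (a) is proved, (b) follows by taking $g$ to be the indicator of
$S\cap A=U$ for each non-empty $U\subseteq A$.

\emph{Step 2: sets with at least two elements.} Let $e\ne e'$ be elements of a
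set $U$, and put
\[
f(S)=-\one[S=U]+Cs_{\Omega\setminus\{e\}}(S)+Cs_{\Omega\setminus\{e'\}}(S).
\]
We have $\Delta_{\{e,e'\}}f(S)=-\one[S\cup\{e,e'\}=U]\le0$. Every other pair,
and every single element, lies inside $\Omega\setminus\{e\}$ or inside
$\Omega\setminus\{e'\}$. Hence $f\in\cF$. By \eqref{eq:dr},
\[
G_f(x)-G_f(x_{\Omega\setminus\{e\}})-G_f(x_{\Omega\setminus\{e'\}})
+G_f(x_{\Omega\setminus\{e,e'\}})\le0.
\]
The two square-root terms contribute zero to the left-hand side by
\eqref{eq:local}. The first term contributes $-\mu_x(U)$ by \cref{as:support}.
Thus $\mu_x(U)\ge0$.

\emph{Step 3: singletons and part (c).} Let
$g(S)=\one[e\in S,\ S\setminus\{e\}\in\cD]$ and
$f=g+Cs_{\Omega\setminus\{e\}}$. The function
$\Delta_{\{e\}}f(S)=\one[S\in\cD]$ is non-negative and non-increasing in $S$,
and the differences that do not involve $e$ are controlled by the square root.
So $f\in\cF$. By \eqref{eq:local}, $G_f-G_g$ does not depend on the block
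$x_e$. Therefore, with all other blocks fixed, $G_g$ is a monotone
DR-submodular function of $x_e$, and it vanishes at $x_e=0$. This gives
$0\le G_g(x)\le2G_g(x')$, which is the inequality in (c). The choice
$\cD=\{\varnothing\}$ gives $\mu_x(\{e\})\ge0$.

\emph{Step 4: the empty set.} \Cref{as:sound} with $f(S)=\min\{|S|,1\}$ gives
$\sum_{S\ne\varnothing}\mu_x(S)\le1$. This completes the proof of (a).
\end{proof}

\section{Proof of \texorpdfstring{\cref{thm:feasible}}{Theorem 2}}\label{app:feasible}
Here and in \cref{app:lifted}, we use the following consequence of Jensen's
inequality. For a non-negative integer random variable $N$,
\begin{equation}\label{eq:jensen}
\E[N]\le1+\sqrt{\E[N(N-1)]}.
\end{equation}

\begin{proof}[Proof of \cref{thm:feasible}]
(a) If all circuits have at most two elements, then the independent sets are
those with no loop and at most one element from each parallel class. In this
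case \SR{} with one slot per class is a standard feasible surrogate, and
$G_f(\one_I)=f(I)$ for all $I\in\cI$.

Conversely, suppose that the fidelity is $1$ and that a circuit $C$ contains
three distinct elements $e_1,e_2,e_3$. For $i\ne j$, consider the midpoint of
$\one_{C\setminus\{e_i\}}$ and $\one_{C\setminus\{e_j\}}$. At this point, $S$
contains $C\setminus\{e_i,e_j\}$ almost surely by \eqref{eq:marginal}, so it
never contains both $e_i$ and $e_j$. By locality, the same is true at every
point with $x_{e_i}=x_{e_j}=1/2$. The point $\frac12\one_{\{e_1,e_2,e_3\}}$
lies in $\cK$, since it is dominated by the average of the three independent
pairs. At this point the three events $\{e_i\in S\}$ are pairwise exclusive,
and each has probability at least $1/2$ by \eqref{eq:marginal}. This is a
contradiction.

(b) Let $c$ be the fidelity. We may assume $r\ge2$. For two edges with
coordinates $1/2$, the probability that both are selected does not depend on
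the other coordinates. Let $\bar p$ be the average of this probability over all
pairs of adjacent edges.

Fix two vertices $u,u'$, and give coordinate $1/2$ to the edges that join them
to the other $r-1$ vertices. This point is the midpoint of two stars, so it
lies in $\cK$. A forest contains at most one of the $r-1$ two-edge paths from
$u$ to $u'$. Averaging over $u,u'$ gives $(r-1)\bar p\le1$.

Next, give coordinate $1/2$ to the $r$ edges at a uniformly random vertex, and
let $N=|S|$. Then $\E[N]\ge cr/2$ by \eqref{eq:marginal}, while
$\E[N(N-1)]=r(r-1)\bar p\le r$. By \eqref{eq:jensen},
$cr/2\le1+\sqrt r\le2\sqrt r$.
\end{proof}

\section{Proof of \texorpdfstring{\cref{thm:birthday}}{Theorem 3}}\label{app:birthday}
For a matroid $\cN$, let $\nu(\cN)=|\cN|-\rank(\cN)$ be its nullity, and put
$z(\cN)=(3/2)^{|\cN|}\,3^{-\nu(\cN)}Z(\cN)$.

\begin{lemma}\label{lem:nullity}
We have $|z(\cN)|\le1$, and $z(\cN)=1$ if $\nu(\cN)=0$. An unbiased estimate of
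$z(\cN)$ with values in $[-1,1]$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
The empty matroid has $z=1$. Otherwise, let $i$ be an element. If $i$ is a
coloop, then $Z(\cN)=\frac23Z(\cN\setminus i)$, and deletion preserves the
nullity. If $i$ is a loop, then $Z(\cN)=Z(\cN\setminus i)$, and deletion lowers
the nullity by one. In the remaining case,
$Z(\cN)=Z(\cN\setminus i)-\frac13Z(\cN/i)$, deletion lowers the nullity by one,
and contraction preserves it. Hence
\[
z(\cN)=\begin{cases}
z(\cN\setminus i)&\text{if $i$ is a coloop},\\
\frac12z(\cN\setminus i)&\text{if $i$ is a loop},\\
\frac12z(\cN\setminus i)-\frac12z(\cN/i)&\text{otherwise}.
\end{cases}
\]
The first two claims follow by induction. For the estimate, follow the
recursion, and in the third case toss a fair coin to choose between
$z(\cN\setminus i)$ and $-z(\cN/i)$.
\end{proof}

For $S\in\cI$, define
\[
Q_S(x)=\sum_{U\in\cI,\ U\supseteq S}(-1)^{|U\setminus S|}\,
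w_{|U|}\,x^{U\setminus S}.
\]
Since $w_k=0$ for $k>t$, we have $Q_S=0$ when $|S|>t$.

\begin{lemma}\label{lem:positive}
Let $x$ lie in the matroid polytope, and let $S\in\cI$ with $|S|\le t$. Then
$Q_S(x)=w_{|S|}\,a^{t-|S|}\kappa_x(S)$ and $0<\kappa_x(S)<3/2$. Moreover, the
random matroid in \eqref{eq:kappa} satisfies $\E[9^{\nu(\cN)}]<5$.
\end{lemma}
\begin{proof}
Let $n=t-|S|$. Multiplying the probability of a sequence of $n$ test draws by
$a^n(3/2)^{|\cN|}$ gives its probability under a second law, in which each draw
equals $e$ with probability $x_e/r$ and is blank otherwise. So $a^n\kappa_x(S)$
is the expectation of $Z(\cN)$ under the second law. A set $V$ of elements can
be assigned to distinct positions in $n(n-1)\cdots(n-|V|+1)$ ways. Therefore
\[
a^n\kappa_x(S)=\sum_{V:\ V\cap S=\varnothing,\ S\cup V\in\cI}
n(n-1)\cdots(n-|V|+1)\Bigl(-\frac1{3r}\Bigr)^{|V|}x^V.
\]
Multiplying by $w_{|S|}$ gives $Q_S(x)$.

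We now return to test draws. The nullity $\nu=\nu(\cN)$ is the number of
non-blank draws that are spanned by $S$ and the earlier draws. Since $a\ge2/3$,
a test draw equals $e$ with probability at most $x_e/r$. Before the $i$-th
draw, the span has rank at most $|S|+i-1$. As $x(A)\le\rank(A)$, the $i$-th
draw falls in it with conditional probability at most $(|S|+i-1)/r$. These
bounds sum to at most $t(t-1)/(2r)\le1/5$. Consequently,
\[
\Prb(\nu=0)\ge\frac45,\qquad
\E[\theta^\nu]\le\prod_{i=1}^n\Bigl(1+(\theta-1)\frac{|S|+i-1}r\Bigr)
\le e^{(\theta-1)/5}\quad\text{for }\theta\ge1.
\]
In particular, $\E[9^\nu]\le e^{8/5}<5$. Since $\kappa_x(S)=\E[3^\nu z(\cN)]$,
\cref{lem:nullity} gives $\kappa_x(S)\le e^{2/5}<3/2$ and
\[
\kappa_x(S)\ge\Prb(\nu=0)-\E\bigl[3^\nu\one[\nu\ge1]\bigr]
=2\,\Prb(\nu=0)-\E[3^\nu]\ge\frac85-e^{2/5}>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of \cref{thm:birthday}]
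\emph{The weights.} Expanding $\hat f(U)$ in \eqref{eq:birthday} shows that
$G_f(x)=\sum_{S\in\cI}\mu_x(S)f(S)$, where $\mu_x(S)=x^SQ_S(x)$. These weights
are non-negative by \cref{lem:positive}. By M\"obius inversion,
$\sum_{S\supseteq U}\mu_x(S)=w_{|U|}x^U$ for $U\in\cI$. Taking $U=\varnothing$
shows that $\mu_x$ is a probability distribution on the independent subsets of
$\supp(x)$. This proves feasibility and \cref{as:support,as:sound}.

\emph{DR-submodularity.} The polynomial $G_f$ is multilinear, so its pure
second derivatives vanish. Let $\partial_A$ denote one differentiation in each
variable of $A$. If $A\notin\cI$, then $\partial_AG_f=0$. If $A\in\cI$, we
substitute
\[
\hat f(U)=\sum_{A\subseteq S\subseteq U}(-1)^{|U\setminus S|}
\Delta_Af(S\setminus A)\qquad(U\supseteq A)
\]
and obtain
\[
\partial_AG_f(x)=\sum_{U\in\cI,\ U\supseteq A}w_{|U|}\hat f(U)x^{U\setminus A}
=\sum_{S\in\cI,\ S\supseteq A}x^{S\setminus A}\,Q_S(x)\,\Delta_Af(S\setminus A).
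\]
By \cref{lem:positive}, this is non-negative for $|A|=1$ and non-positive for
$|A|=2$. So \cref{as:shape} holds.

\emph{Fidelity.} Taking $U=\{e\}$ above gives $\Prb_x(e\in S)=tx_e/(3r)$. By
\eqref{eq:fractional}, $G_f(\one_B)\ge\frac t{3r}f(B)$ for all $B\in\cI$. The
maximality of $t$ gives $10t^2\ge5t(t+1)>2r$, and so
$t/(3r)>1/(3\sqrt{5r})>1/(7\sqrt r)$.

\emph{Sampling.} One iteration of \cref{alg:birthday} proposes a given
$S\in\cI$ with probability $\pi(S)=w_{|S|}x^Sa^{t-|S|}$. By
\cref{lem:positive}, it returns $S$ with probability $\frac23\mu_x(S)$. Hence
the output law is $\mu_x$.

For the last claim, sample $\cN$ and multiply the estimate of
\cref{lem:nullity} by $3^{\nu(\cN)}$. The result has mean $\kappa_x(S)$ and
second moment less than $5$. Average $\lceil5/\epsilon^2\rceil$ independent
copies, clip the average to $[0,3/2]$, and use it in place of $\kappa_x(S)$.
Its mean $\kappa'(S)$ is within $\epsilon$ of $\kappa_x(S)$. The output law is
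then proportional to $\pi\kappa'$, and
$\sum_S|\pi(S)\kappa'(S)-\mu_x(S)|\le\epsilon$. Normalization adds at most
$\epsilon$ to this sum, so the total variation distance is at most $\epsilon$.
Each iteration succeeds with probability at least $\frac23(1-\epsilon)\ge\frac13$.
\end{proof}

\section{Proof of \texorpdfstring{\cref{thm:responsive}}{Theorem 4}}\label{app:responsive}
\begin{proof}
(a) Take $\rho F+(1-\rho)G_f$, with $G_f$ as in \eqref{eq:birthday}. The three
assumptions are preserved by convex combinations, and only the first term puts
weight on infeasible sets. Evaluating at the indicator vector of an optimal set
gives the stated fidelity.

(b) Let $c$ be the fidelity. The bound is trivial if $r\le2J$, so we assume
$r>2J$.

\emph{Symmetrization.} Invertible linear maps $g$ of $\bF_2^r$ permute $\Omega$
and preserve $\cI$. Replace $\mu_x(S)$ by the average of $\mu_{gx}(gS)$ over
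all such $g$. This preserves the conclusions of \cref{thm:local}, the
inequalities \eqref{eq:marginal}, and the bound $\Prb_x(S\notin\cI)\le\rho$,
which are all that we use. So we may assume that the scheme is invariant under
these maps.

\emph{The hard point.} Let $m=\lfloor(r-1)/J\rfloor-1$. Then $m\ge1$ and
$m+1\ge r/(2J)$. Choose $1+J(m+1)$ linearly independent vectors $u$, $a_j$ and
$v_{j,i}$, where $j\in[J]$ and $i\in[m]$. Let $W_j$ be the union of the $m$
\emph{couples} $\{v_{j,i},v_{j,i}+a_j\}$. Any two couples of $W_j$ together form
a dependent set. Put
\[
x=\one_{\{u\}}+\tfrac12\one_{W_1\cup\dots\cup W_J},\qquad
x'=\tfrac12\one_{\{u\}}+\tfrac12\one_{W_1\cup\dots\cup W_J}.
\]
The point $x$ is the midpoint of two independent sets, so $x,x'\in\cK$. Unless
indicated otherwise, probabilities are taken at $x'$.

Let $A_j$ be the event that $S$ contains at most one couple from each of
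$W_1,\dots,W_j$, and let $A_0$ be the sure event. At both $x$ and $x'$, the
event $A_J$ fails with probability at most $\rho$. Put
$\beta_j=\Prb(A_j,\ u\in S)$. We claim that
\begin{equation}\label{eq:step}
\beta_{j-1}\le\Prb(A_{j-1}\setminus A_j)+\frac3{\sqrt{m+1}}
\qquad\text{for }j\in[J].
\end{equation}

\emph{Proof of the claim.} Fix $j$, and write $A=A_{j-1}$ and
$W=W_1\cup\dots\cup W_{j-1}$. Call a tuple $(y_0,\dots,y_m)$ \emph{generic} if
it is linearly independent modulo the span of $W$. Consider the joint law of
\[
\one[A],\ \one[y_0\in S],\ \dots,\ \one[y_m\in S]
\]
at a point of $\cK$ whose coordinates on $W\cup\{y_0,\dots,y_m\}$ equal $1/2$.
By locality, this law does not depend on the other coordinates. Any generic
tuple can be sent to any other by an invertible linear map that fixes $W$
pointwise. So the law is the same for all generic tuples, and in particular it
is invariant under permutations of the $y_i$. Let $N'=\sum_i\one[y_i\in S]$.
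Since $u$ belongs to some generic tuple,
\begin{equation}\label{eq:mean}
\E[\one[A]\,N']=(m+1)\beta_{j-1}.
\end{equation}

Let $V=\{v_{j,1},\dots,v_{j,m}\}$ and $N=|S\cap V|$, and let $Y\le N$ be the
number of couples of $W_j$ contained in $S$. Put $\tau=\lceil\sqrt{m+1}\,\rceil$,
and let $\phi(n)=1/n$ for $n\ge\tau$ and $\phi(n)=0$ otherwise. For each $i$,
the set $V\cup\{v_{j,i}+a_j\}$ forms a generic tuple. For this tuple we have
$N=N'-1$ whenever the $i$-th couple is contained in $S$. Summing over $i$ and
using permutation invariance, and then \eqref{eq:mean}, we get
\begin{align*}
\E[\one[A]\,Y\phi(N)]
&=m\,\E\Bigl[\one[A]\,\frac{N'(N'-1)}{(m+1)m}\,\phi(N'-1)\Bigr]\\
&=\frac{\E\bigl[\one[A]\,N'\,\one[N'>\tau]\bigr]}{m+1}
\ \ge\ \beta_{j-1}-\frac\tau{m+1}.
\end{align*}
On the other hand, $Y\phi(N)\le1$ always, and $Y\phi(N)\le1/\tau$ on $A_j$. So
the left-hand side is at most $\Prb(A_{j-1}\setminus A_j)+1/\tau$. As
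$\sqrt{m+1}\le\tau\le2\sqrt{m+1}$, this proves \eqref{eq:step}.

\emph{Conclusion.} The $\beta_j$ are non-increasing, and the events
$A_{j-1}\setminus A_j$ are disjoint with total probability at most $\rho$.
Averaging \eqref{eq:step} over $j$ gives $\beta_J\le\rho/J+3/\sqrt{m+1}$. The
event $A_J$ does not involve $u$ and is closed under taking subsets. Hence
\eqref{eq:marginal} and \cref{thm:local}(c) give
\[
c\le\Prb_x(u\in S)\le\rho+\Prb_x(A_J,\ u\in S)\le\rho+2\beta_J
\le\Bigl(1+\frac2J\Bigr)\rho+6\sqrt{\frac{2J}r}.
\]
Since $6\sqrt2<9$, the proof is complete.
\end{proof}

\section{Proof of \texorpdfstring{\cref{thm:lifted}}{Theorem 5}}\label{app:lifted}
We first show that averaging blocks loses at most a constant factor.

\begin{lemma}\label{lem:average}
Let $p$ be monotone DR-submodular on a convex down-closed subset of
$\R^L_{\ge0}$, with $p(0)=0$. Let $\xi$ be a random point of this set with
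finitely many values, and let $y=\E[\xi]$. Then $p(y/2)\ge\E[p(\xi)]/6$.
\end{lemma}
\begin{proof}
We may ignore coordinates with $y_\ell=0$, since $\xi$ vanishes there. Put
$z=y/2$. Let $z^{(\ell)}$ agree with $z$ in the first $\ell$ coordinates and be
zero elsewhere, and let $g_\ell=p(z^{(\ell)})-p(z^{(\ell-1)})$, so that
$\sum_\ell g_\ell=p(z)$. The point $z+\xi/2$ lies in the domain by convexity.
Move from $z$ to it by raising each coordinate $\ell$ in
$\lceil\xi_\ell/y_\ell\rceil$ steps of length at most $z_\ell$. Every such step
starts at a point that dominates $z^{(\ell-1)}$, so by \eqref{eq:dr} it gains
at most $g_\ell$. Since $\E\lceil\xi_\ell/y_\ell\rceil\le2$,
\[
\E[p(\xi)]\le2\,\E[p(\xi/2)]\le2\,\E[p(z+\xi/2)]
\le2\Bigl(p(z)+2\sum_\ell g_\ell\Bigr)=6p(z).\qedhere
\]
\end{proof}

The second lemma is a standard Fourier calculation. It says that a product of
random cosets samples every function well. Write $V=\bF_q^r$.

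\begin{lemma}\label{lem:sampler}
Let $g:V^n\to\R$ have mean $\bar g$ under the uniform distribution. Fix
$a_1\in V$, and let $a_2,\dots,a_k$ and $v_1,\dots,v_n$ be independent and
uniform in $V$. Let $W$ be the span of $a_1,\dots,a_k$, and let $\zeta$ be the
average of $g$ over $(v_1+W)\times\dots\times(v_n+W)$. Then
$\E[(\zeta-\bar g)^2]\le q^{1-k}\,\E[g^2]$.
\end{lemma}
\begin{proof}
Expand $g=\sum_\chi g_\chi\chi$ in the characters of $V^n$. Then $\zeta-\bar g$
is the sum of $g_\chi\chi(v_1,\dots,v_n)$ over the non-trivial characters that
are trivial on $W^n$. By orthogonality,
\[
\E[(\zeta-\bar g)^2]=\sum_{\chi\ne1}|g_\chi|^2\,
\Prb(\chi\text{ is trivial on }W^n).
\]
A non-trivial $\chi$ has a non-trivial component on some copy of $V$. As $q$ is
prime, that component equals $1$ at all of $a_2,\dots,a_k$ with probability
$q^{1-k}$. Parseval's identity finishes the proof.
\end{proof}

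\begin{proof}[Proof of \cref{thm:lifted}]
Let $c$ be the fidelity, and note that $k\ge2$. We may assume $c\ge1/r$ and
$r\ge2k+6$, since the bound is trivial otherwise. Put $m=r-k-3\ge r/2$ and
$H=q^k\ge4$. We use the following fact twice. If uniform random vectors are
appended to a linearly independent list until its length is at most $r-3$, then
the list becomes dependent with probability at most
$\sum_{j\le r-4}q^{j-r}\le1/8$.

\emph{Step 1: a reference block for each element.} For a linearly independent
tuple $B\in V^m$, apply the definition of fidelity to $f(S)=|S\cap B|$. This
gives a point $x^B\in\cK$ with $\sum_{e\in B}p_e(x^B_e)\ge2cm/3$. We choose it
so that it does not depend on the order of $B$. For a dependent tuple, let
$x^B=0$. For $e\in V$, define the random block
\[
\xi_e=x^{(e,b_2,\dots,b_m)}_e,\qquad
b_2,\dots,b_m\text{ independent and uniform in }V.
\]
The average over $e\in V$ of $\E[p_e(\xi_e)]$ is at least
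$\frac78\cdot\frac23c\ge c/2$.

Next we truncate values that are rarely used. Let $\eta=c/(4L)$. For each
coordinate $(e,\ell)$, let $\theta_{e,\ell}$ be the largest value of
$\xi_{e,\ell}$ with $\Prb(\xi_{e,\ell}\ge\theta_{e,\ell})\ge\eta$. In every
$x^B$, replace this coordinate by its minimum with $\theta_{e,\ell}$. The points
remain in $\cK$, and each $\xi_e$ changes with probability at most $L\eta=c/4$.
From now on, $x^B$ and $\xi_e$ denote the truncated versions. Let
$y_e=\E[\xi_e]$ and $\gamma_e=\E[p_e(\xi_e)]$. Since $0\le p_e\le1$ and
$y_{e,\ell}\ge\eta\theta_{e,\ell}$,
\begin{equation}\label{eq:truncated}
\frac1{|V|}\sum_{e\in V}\gamma_e\ge\frac c4,\qquad
\E[\xi_{e,\ell}^2]\le\theta_{e,\ell}\,y_{e,\ell}\le\frac{y_{e,\ell}^2}\eta.
\end{equation}
Note that $\gamma_0=0$, because a tuple containing the zero vector is
dependent.

The \emph{reference block} of $e$ is $z_e=y_e/(2H)$. By \cref{lem:average},
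\begin{equation}\label{eq:reference}
p_e(z_e)\ge\frac{p_e(y_e/2)}H\ge\frac{\gamma_e}{6H}.
\end{equation}
For linearly independent $e,e'$, the point with blocks $z_e,z_{e'}$ and zeros
elsewhere lies in $\cK$, by convexity and down-closure. Let $p_{e,e'}$ be the
probability that both elements are selected at this point. By locality, it is
the same at every point of $\cK$ with these two blocks. Set $p_{e,e'}=0$ for
linearly dependent pairs, and let $\bar p$ be the average of $p_{e,e'}$ over
$V^2$.

\emph{Step 2: a random family of cosets.} Draw $v_1,\dots,v_m,a_1,\dots,a_k$
independently and uniformly from $V$. For an \emph{index}
$(i,s)\in[m]\times\bF_q^k$, put
\[
e(i,s)=v_i+\sum_{j=1}^ks_ja_j.
\]
For any two distinct indices, the corresponding pair of vectors is uniform in
$V^2$. Let $\bar x\in\cK$ be the average of $x^{(e(1,s_1),\dots,e(m,s_m))}$ over
all $s_1,\dots,s_m\in\bF_q^k$. Let $\zeta(i,s)$ be the average of the block at
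$e(i,s)$ of these points, over those choices with $s_i=s$. Such choices form a
$1/H$ fraction of the total, so
\[
\bar x_{e(i,s)}\ge\zeta(i,s)/H.
\]

Call $(i,s)$ \emph{good} if $v_1,\dots,v_m,a_1,\dots,a_k$ are linearly
independent and $\zeta(i,s)\ge y_{e(i,s)}/2$ in every coordinate. The vectors
of two distinct good indices are linearly independent. Let $x^*$ have the block
$z_{e(i,s)}$ at $e(i,s)$ for each good index, and zeros elsewhere. Then
$x^*\le\bar x$, and hence $x^*\in\cK$.

\emph{Step 3: indices are usually good.} We claim that for $s\ne s'$ and all
linearly independent $e,e'$,
\begin{equation}\label{eq:good}
\Prb\bigl((i,s)\text{ and }(i,s')\text{ are good}\ \big|\
e(i,s)=e,\ e(i,s')=e'\bigr)\ge\frac34.
\end{equation}
We may replace $v_i$ by $e(i,s)$ and apply an invertible linear change to
$(a_1,\dots,a_k)$. These operations preserve the distribution and the cosets,
so we may assume $s=0$ and $s'=(1,0,\dots,0)$. The conditioning then fixes
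$v_i=e$ and $a_1=e'-e$, and leaves all other vectors independent and uniform.
The full list is linearly dependent with probability at most $1/8$.

Apply \cref{lem:sampler} with $n=m-1$ and $g=\xi_{e,\ell}$, viewed as a
function of $(b_2,\dots,b_m)$. By \eqref{eq:truncated} and Chebyshev's
inequality, $\zeta(i,s)_\ell<y_{e,\ell}/2$ has conditional probability at most
$4q^{1-k}/\eta$. (If $y_{e,\ell}=0$, this event is empty.) The same holds for
$(i,s')$ and $e'$. A union bound over these $2L$ coordinates gives at most
$32L^2q^{1-k}/c\le1/8$, by the choice of $k$ and $c\ge1/r$. This proves
\eqref{eq:good}.

For $e\ne0$, a uniform $e'$ is linearly independent of $e$ with probability at
least $3/4$. So \eqref{eq:good} also gives
\begin{equation}\label{eq:good1}
\Prb\bigl((i,s)\text{ is good}\ \big|\ e(i,s)=e\bigr)\ge\frac12
\qquad\text{for }e\ne0.
\end{equation}

\emph{Step 4: counting pairs.} Draw $S\sim\mu_{x^*}$. Let $N_i$ be the number
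of good indices $(i,s)$ with $e(i,s)\in S$, and let $N=\sum_iN_i$. All
expectations below include the randomness of the cosets.

If exactly $h$ of the $N_i$ are positive, then $S$ lies in a subspace of
dimension at most $h+k$. Since $S$ is independent,
$\sum_i\max\{N_i-1,0\}\le k$, and therefore $\sum_iN_i(N_i-1)\le k(k+1)$. Taking
expectations and using \eqref{eq:good}, we obtain
\[
\tfrac34\,mH(H-1)\,\bar p\le k(k+1).
\]
Every pair of distinct indices gives a uniform pair of vectors. So, using
$H\ge4$ and $k\ge2$,
\[
\E[N(N-1)]\le(mH)^2\bar p\le\tfrac{16}9\,k(k+1)m\le4k^2m.
\]
On the other hand, \eqref{eq:truncated}, \eqref{eq:reference} and
\eqref{eq:good1} give
\[
\E[N]\ge mH\cdot\frac12\cdot\frac1{6H}\cdot\frac c4=\frac{cm}{48}.
\]
By \eqref{eq:jensen}, $cm/48\le1+2k\sqrt m\le3k\sqrt m$. Since $m\ge r/2$, we
conclude that $c\le144\sqrt2\,k/\sqrt r\le210k/\sqrt r$.
\end{proof}

\end{document}
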